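# On the Feature Cost of a Shorter Horizon in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) is often run with a horizon shorter than the expert's. The known bound on the resulting bias is proportional to $\beta$, the difference between the two horizons. That bound keeps the reward fixed, whereas IRL can fit a different reward that makes up for the missing foresight. We ask how many reward features this takes when the true reward is linear in $d$ features. To lower the bias to $\beta/r$ for large $r$, we show that $r^{\Theta(d)}$ features are necessary and sufficient in the worst case, however slightly the horizon is shortened. For state rewards, fixed $d$ and a much shorter horizon, the exact order is $r^{d-1}$, attained by storing one value function for each task in a net. A shorter horizon can also enlarge the policy class. We construct an instance where the true horizon induces $2^{O(d^2)}$ policies, while every linear reward class that is accurate at the shorter horizon induces $2^{2^{\Omega(d)}}$.

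## 1 Introduction

Inverse reinforcement learning [11] fits a reward function whose optimal policy explains an expert's behavior. The fit depends on the horizon used for planning. Xu, Doshi-Velez and Hsu [18] propose to learn the reward together with a discount factor $\hat\gamma$ below the true one, $\gamma_0$. Their Theorem 4.1 bounds the loss by an estimation term, which grows with the size of the induced policy class, plus a bias term proportional to

$$\beta=\frac{\gamma_0-\hat\gamma}{(1-\gamma_0)(1-\hat\gamma)}.$$

The bias term appears to leave much room for improvement. It is the cost of planning with the *true* reward at the wrong horizon, and IRL need not return the true reward. An unrestricted reward can remove the bias altogether. The experiments in [18] show the contrast: with abundant data, tabular rewards fit the expert at very short horizons, while rewards linear in state features do not. How large must the reward class be to beat $\beta$?

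We show that it must be exponentially large. With $d$ true features, no class of $2^d$ features improves the worst-case bias by more than an absolute constant factor. This holds with unlimited data, with features designed for the given dynamics, and with the discount factor fitted anywhere in $[0,\hat\gamma]$. For state rewards and a much shorter horizon, we find the exact trade-off: for fixed $d$, the best worst-case bias with $D$ features has order $\beta D^{-1/(d-1)}$.

The extra features also affect the estimation term. On one of our instances, making the bias a small fraction of $\beta$ forces the logarithm of the number of induced policies to be exponential in $d$. At the true horizon it is quadratic. To our knowledge, these are the first matching bounds on short-horizon bias that optimize over the reward features.

## 2 Related works

**Short Horizons with a Fixed Reward.** The bias bound of [18] comes from Petrik and Scherrer [12] and Jiang et al. [7]. Jiang, Singh and Tewari [8] refine it using the variation of the value function. Skalse and Abate [14] show that a misspecified discount factor can make an inferred reward very inaccurate. We allow the reward to be arbitrarily inaccurate and ask only that it induce a good policy.

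**Short Horizons with a Modified Reward.** A designed reward can compensate for limited planning [15]. Potential-based shaping [10] is the usual tool, and Cooke et al. [6] propose it for reducing planning depth in IRL. The closest work is that of Cheng, Kolobov and Swaminathan [5], who lower the discount factor while adding a heuristic value function to the reward. Our upper bound for state rewards applies their construction to a net of tasks. Our upper bound for state-action rewards adds a penalty to generalized policy improvement [2]. These works give no lower bound on the dimension needed to serve a family of tasks.

**Lower Bounds on Dimension.** Zheng et al. [19] prove rank obstructions for forward-backward representations [16] that must serve all rewards. Our tasks form a low-dimensional family, and the learner may still plan. Siegel and Xu [13] determine $L^2$ widths of ReLU ridge functions, which correspond to $r^{2(d-1)/3}$ features for approximating values. The cost of inducing policies turns out to be higher than this for state rewards, and it can be lower for state-action rewards. Our proofs borrow spherical caps from the entropy of convex sets [4], matrices of large sign rank [1], and the calibration of utilities by lotteries [17].

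## 3 Problem formulation

An *instance* consists of a finite state space $S$, a finite ordered action set at each state, a transition function $P$, and features $\phi:S\to\mathbb R^d$ with $\|\phi(s)\|_2\le1$. A *task* is a vector $\theta$ with $\|\theta\|_2\le1$, and its true reward is $R_\theta(s)=\langle\phi(s),\theta\rangle$. Throughout, $d\ge2$, $\gamma_0\in[1/2,1)$ and $\hat\gamma\in(0,\gamma_0)$. The two horizons are $H_0=1/(1-\gamma_0)$ and $\hat H=1/(1-\hat\gamma)$, so $\beta=H_0-\hat H$.

We write $V^\pi_\theta$, $V^*_\theta$ and $Q^*_\theta$ for values under $(R_\theta,\gamma_0)$, and use the loss of [18]:

$$L_\theta(\pi)=\|V^*_\theta-V^\pi_\theta\|_\infty .$$

A policy with loss at most $\epsilon$ never takes an action whose gap $V^*_\theta(s)-Q^*_\theta(s,a)$ exceeds $\epsilon$. For any pair $(R,\gamma)$, let $\pi^*_{R,\gamma}$ be the policy that takes the first optimal action at each state.

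**Definition 3.1 (Policy Class and Bias).** A *reward class* $\mathcal R$ is a linear space of state rewards or of state-action rewards. Its dimension is its number of features. Its policy class at discount factor $\gamma$ is $\Pi_\gamma(\mathcal R)=\{\pi^*_{R,\gamma}:R\in\mathcal R\}$. Its *bias* is

$$\sup_\theta\ \min_{R\in\mathcal R,\ 0\le\gamma\le\hat\gamma}L_\theta(\pi^*_{R,\gamma}).$$

The inner minimum is taken with knowledge of the task. The bias therefore bounds from below the worst-case loss of every IRL algorithm that outputs a pair in $\mathcal R\times[0,\hat\gamma]$, whatever its data.

**Definition 3.2 (Feature Cost).** $D_{\rm s}(\epsilon)$ is the least $D$ such that every instance has a class of state rewards with dimension at most $D$ and bias at most $\epsilon$. The cost $D_{\rm sa}(\epsilon)$ is defined in the same way with state-action rewards.

Both costs depend on $d$, $\gamma_0$ and $\hat\gamma$. We write $r=\beta/\epsilon$ for the desired improvement. Since rewards lie in $[-1,1]$, the bound in [7, 18] says that the true class $\mathcal R_0=\{R_\theta:\theta\in\mathbb R^d\}$ has bias at most $2\beta$.

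## 4 Analysis

### 4.1 Overview

Our main result bounds the cost of improving on $\beta$ by a factor $r$.

**Theorem 4.1.** *There are absolute constants $c,C>0$, and constants $C_d$ depending only on $d$, such that the following hold for $r=\beta/\epsilon\ge C$.*

1. *For every $\gamma_0\in[1/2,1)$ and $\hat\gamma\in(0,\gamma_0)$,*
$$(cr)^{(d-1)/2}\le D_{\rm sa}(\epsilon)\le D_{\rm s}(\epsilon)\le(22r)^{d-1}.$$
2. *If $r\ge Cd$ and $H_0\ge r^2\hat H$, then*
$$D_{\rm s}(\epsilon)\ge(cr/d)^{d-1}.$$
3. *If $H_0\ge2\hat H$, then*
$$D_{\rm sa}(\epsilon)\le C_d\,r^{\max\{1/2,\,d-2\}}(\log r)^{C_d}.$$

By claim 1, a class of $D$ features leaves a worst-case bias of $\Omega(\beta D^{-2/(d-1)})$. This is $\Omega(\beta)$ whenever $D\le2^d$. Claim 2 shows that the exponent $d-1$ is optimal for state rewards, the kind used by both algorithms in [18]. Claim 3 shows that state-action rewards are strictly cheaper in that regime. It also matches the lower bound of claim 1, up to logarithms, for $d=2,3$.

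Section 4.2 gives the general upper bound. Section 4.3 gives the general lower bound, and Section 4.4 draws its consequence for policy class complexity. Section 4.5 contains the main construction, which proves claim 2. Section 4.6 treats state-action rewards, and Section 4.7 combines the results. The proofs of the intermediate statements are in Appendix A.

### 4.2 Sufficient Features from Reward Shaping

Let $\lambda=\hat\gamma/\gamma_0$. The reward $\lambda R_\theta+(1-\lambda)V^*_\theta$ has the same optimal policies at $\hat\gamma$ as $R_\theta$ has at $\gamma_0$. However, $V^*_\theta$ is nonlinear in $\theta$, so these rewards can span a large space. We replace $V^*_\theta$ by the value function of a nearby task.

**Lemma 4.2.** *Let $r\ge1$, and let $\{\theta_i\}$ be a maximal $1/(2r)$-separated subset of the unit sphere. The span of $\mathcal R_0$ and the functions $V^*_{\theta_i}$ has dimension at most $(22r)^{d-1}$. For every task, it contains a reward $R$ with $L_\theta(\pi^*_{R,\hat\gamma})\le\epsilon$.*

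### 4.3 Necessary Features from Preference Reversal

A lower bound must deal with the planner, which acts nonlinearly on the reward even at a short horizon. We build pairs of decisions on which the expert agrees, but in which a short-horizon planner weighs the future with opposite signs. Combining the two decisions cancels the planner's contribution.

**The Reversal Instance.** Assume $r\ge50$. Set $\kappa=25/r$ and $M=\lceil(r/50)^{(d-1)/2}\rceil$. There are unit vectors $\theta_1,\dots,\theta_M$ with

$$\langle\theta_i,\theta_j\rangle\le1-\kappa\qquad(i\ne j).$$

Indeed, a maximal $\sqrt{2\kappa}$-separated subset of the unit ball in $\mathbb R^{d-1}$ has at least $M$ points by volume, and lifting it to a hemisphere does not decrease distances.

The *sign rank* of a sign matrix is the least rank of a real matrix with those strict signs. Alon, Frankl and Rödl [1] show that there is an absolute $c_0>0$ such that, for every $M$, some $\Sigma\in\{\pm1\}^{M\times M}$ has sign rank at least $c_0M$. Fix such a matrix.

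The instance has absorbing goals $z_0,\dots,z_M$, with $\phi(z_0)=0$ and $\phi(z_i)=\theta_i$. For each row $l$ and each sign $\sigma$, it has the following states, all with zero features.

- A *menu* $m_l^\sigma$, whose actions lead to $z_0$ or to any $z_i$ with $\Sigma_{li}=\sigma$.
- A *waiting state* $w_l^\sigma$ with a single action. It remains in place with probability $\hat\gamma$ and otherwise moves to $m_l^\sigma$.

Each row also has two *tests*, with zero features and actions $+,-$ in that order.

- At $x_l$, action $\sigma$ leads to $m_l^\sigma$.
- At $y_l$, action $\sigma$ leads to $m_l^{-\sigma}$ with probability $p=\hat\gamma/(1+2\hat\gamma)$, and otherwise to $w_l^\sigma$.

**Lemma 4.3.** *On the reversal instance, every class of state-action rewards with bias at most $\epsilon$ has dimension at least $(c_0M-1)/3$.*

The instance has $7M+1$ states. For large $r$, the learner thus needs a constant fraction of the features of a tabular state reward.

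### 4.4 Policy Class Complexity Can Increase at a Shorter Horizon

The estimation term in [18] grows with the logarithm of the size of the policy class. The reversal instance bounds this quantity from below for every accurate class.

**Theorem 4.4.** *Consider the reversal instance. Let $\mathcal R$ be any reward class such that $\Pi_{\hat\gamma}(\mathcal R)$ contains a policy of loss at most $\epsilon$ for every task. Then*

$$\log_2|\Pi_{\hat\gamma}(\mathcal R)|\ge c_0M-1,\qquad\text{whereas}\qquad\log_2|\Pi_{\gamma_0}(\mathcal R_0)|=O(d^2\log r).$$

For a large constant $r$, the two quantities are $2^{\Omega(d)}$ and $O(d^2)$. On this instance, planning at $\hat\gamma$ either costs a constant fraction of $\beta$ or makes the policy class far more complex. The monotonicity theorem of [18] concerns a different comparison, in which one set of rewards is used at both horizons.

### 4.5 A Tight Lower Bound for State Rewards

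With state rewards, choices between lotteries force the learner's value function to approximate the true one uniformly, up to an affine map. To reach the exponent $d-1$ we use a second constraint. If the agent may stay in place forever, its values cannot decrease along its route. The errors in successive steps then have the same sign, so their *sum* is small. This lets us extract a full Fourier basis from the reward class.

**The Corridor Instance.** Assume $H_0\ge r^2\hat H$. Set

$$k=d-1,\qquad n=\Big\lfloor\frac{r}{2\cdot10^5\,k}\Big\rfloor,\qquad q=7kn,\qquad\eta=\frac{72q}{r}\le\frac1{300},$$

and assume $n\ge4$. Let $X=\{0,\dots,n-1\}^k$. We use the tasks

$$\theta_\xi=\tfrac12\big(\xi/(n\sqrt k),\,1\big),\qquad\xi\in X.$$

For each $\omega\in X$ there is a separate *corridor*. Its *inner states* are the integer pairs $(b,j)$ with $0\le j\le q$ and $-j\le b\le q+j$. Its *exits* are absorbing states $e_{b,\sigma}$, with $-q\le b\le2q$ and $\sigma=\pm1$.

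For an inner state $s=(b,j)$, put $s^\sigma=(b+\sigma,j+1)$ if $j<q$, and $s^\sigma=e_{b,\sigma}$ if $j=q$. Action $\sigma$ moves to $s^\sigma$ with probability $1-\hat\gamma$ and otherwise remains at $s$. A third action, *stay*, always remains at $s$. Inner states have zero features, and

$$\phi(e_{b,\sigma})=\Big(-\frac{\sigma\pi\sqrt k}{6q}\,\omega,\ \ \frac12+\frac{\sigma b-q}{12q}\Big).$$

The two blocks have norms at most $\pi/42$ and $7/12$, so $\|\phi\|_2\le1$.

We add absorbing states $z^0$ and $z^1$ with features $0$ and $(0,\dots,0,1)$. Finally, for each corridor state $s$ and each multiple $p$ of $1/\lceil r\rceil$ in $[0,1]$, we add a *probe* with zero features. Its first action leads to $s$. Its second leads to $z^1$ with probability $p$ and to $z^0$ otherwise. No state has more than three actions.

For task $\xi$ and corridor $\omega$, put $t=2\pi\langle\omega,\xi\rangle/n\in[0,q]$. Define the *height* by

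$$h(b,j)=|b-t|-j,\qquad h(e_{b,\sigma})=\sigma(b-t)-q.$$

Then $|h|\le3q$, and an exit has true reward $\frac14+\frac h{24q}$. Every inner state satisfies $\max_\sigma h(s^\sigma)=h(s)$. When $|b-t|\ge1$, the *outward* move $\sigma=\operatorname{sgn}(b-t)$ preserves the height, and the other move lowers it by at least 2.

**Lemma 4.5 (Calibration).** *Let $\mathcal R$ be a class of state rewards with bias at most $\epsilon$ on the corridor instance. For each $\xi\in X$ there are functions $F_\xi\in\mathcal R+\mathbb R\mathbf 1$ and $U$, and a number $\lambda\in[0,1]$, such that:*

1. *$|U-h|\le\eta$ at all corridor states;*
2. *the gain $g(s)=\max_\sigma U(s^\sigma)-U(s)$ is nonnegative at all inner states;*
3. *$F_\xi=U-\lambda g$ at all inner states.*

For a function $f$ on $S$, define the following on corridor $\omega$:

$$\square f(b,j)=f(b,j+2)-f(b+1,j+1)-f(b-1,j+1)+f(b,j),$$

$$\Lambda_\omega(f)=-\frac1{2(q-1)}\sum_{j=0}^{q-2}\sum_{b=0}^{q}e^{\mathrm ib}\,\square f(b,j).$$

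The linear functional $\Lambda_\omega$ does not depend on the task.

**Lemma 4.6 (Fourier Extraction).** *For all $\omega,\xi\in X$,*

$$\big|\Lambda_\omega(F_\xi)-e^{2\pi\mathrm i\langle\omega,\xi\rangle/n}\big|\le\tfrac12.$$

### 4.6 Fewer Features for State-Action Rewards

A state-action reward can penalize *stay* directly, so the corridor argument does not apply to it. At $\gamma=0$, such a reward only has to identify a good action. We choose near-optimal policies whose action at each state is a simple function of the task, and encode that function by signs.

**Lemma 4.7.** *Suppose $H_0\ge2\hat H$ and $r\ge3$. Every instance has a class of state-action rewards with bias at most $\epsilon$ and dimension at most $C_d\,r^{\max\{1/2,\,d-2\}}(\log r)^{C_d}$.*

### 4.7 Deriving the Overall Bound

The upper bound in claim 1 is Lemma 4.2, and $D_{\rm sa}\le D_{\rm s}$ holds by definition. For large $C$ we have $c_0M\ge2$, so Lemma 4.3 gives

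$$D_{\rm sa}(\epsilon)\ge\frac{c_0}{6}\Big(\frac r{50}\Big)^{(d-1)/2}\ge(cr)^{(d-1)/2}.$$

For claim 2, let $\mathcal R$ be a $D$-dimensional class of state rewards with bias at most $\epsilon$ on the corridor instance. The matrix $[\Lambda_\omega(F_\xi)]_{\omega,\xi}$ has rank at most $D+1$. By Lemma 4.6, its squared Frobenius distance from the Fourier matrix of $\mathbb Z_n^k$ is at most $n^{2k}/4$. All $n^k$ singular values of the Fourier matrix equal $n^{k/2}$. The Eckart–Young theorem therefore gives

$$(n^k-D-1)\,n^k\le n^{2k}/4.$$

The condition $r\ge Cd$ ensures $n\ge4$, so $D\ge\frac34n^k-1\ge(n/2)^k\ge(cr/d)^{d-1}$.

Claim 3 is Lemma 4.7. Theorem 4.1 follows. ∎

## 5 Conclusion

Refitting the reward can offset a short horizon, but in the worst case the number of features required is exponential in the dimension of the true reward. With at most $2^d$ features, the bias term of [18] is optimal up to a constant factor. With enough features to reduce it, the policy class can become much larger than at the true horizon. A general guarantee for short-horizon IRL that avoids both costs must therefore use further structure in the environment.

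Our bounds give the exact exponent for state rewards at much shorter horizons, and for state-action rewards with $d\le3$ when the horizon is at least halved. In the other cases they determine it within a factor of two. We have not optimized the constants.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

Put $\delta=1/(2r)$. The open balls of radius $\delta/2$ around the $\theta_i$ are disjoint and lie between the spheres of radii $1\pm\delta/2$. Comparing volumes, their number is at most $2d(1+2/\delta)^{d-1}\le(20r)^{d-1}$. Adding $d\le2^{d-1}$ gives the dimension bound.

The loss is positively homogeneous in $\theta$, so assume $\|\theta\|_2=1$. Choose $\theta_i$ within distance $\delta$, and set

$$V=V^*_{\theta_i},\qquad R=\lambda R_\theta+(1-\lambda)V,\qquad u(s,a)=R_\theta(s)+\gamma_0P_aV(s)-V(s),$$

where $P_aV(s)=\sum_{s'}P(s'\mid s,a)V(s')$. Then $R+\hat\gamma P_aV-V=\lambda u(\cdot,a)$. Shaping terms telescope along trajectories. Hence $R$ and $u$ have the same optimal policies at $\hat\gamma$, and $R_\theta$ and $u$ give every policy the same loss at $\gamma_0$.

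Let $W$ be the optimal value function of $(u,\hat\gamma)$. Since $\max_au(s,a)=R_\theta(s)-R_{\theta_i}(s)\in[-\delta,\delta]$, we have $\|W\|_\infty\le\delta\hat H$. With $\tau=(\gamma_0-\hat\gamma)\delta\hat H$, the Bellman equation gives

$$u(s,a)+\gamma_0P_aW(s)\le W(s)+\tau$$

for every action. For the action of $\pi^*_{R,\hat\gamma}$, the left side is at least $W(s)-\tau$. Iterating, every policy has value at most $W+\tau H_0$ under $(u,\gamma_0)$, and $\pi^*_{R,\hat\gamma}$ has value at least $W-\tau H_0$. Its loss is at most $2\tau H_0=2\beta\delta=\epsilon$. ∎

### A.2 Proof of Lemma 4.3

Take any pair $(R,\gamma)$ with optimal values $V,Q$. Put $v_l=V(m_l^+)-V(m_l^-)$, and write $\Delta(s)=Q(s,+)-Q(s,-)$ at a test. Since

$$V(w_l^\sigma)=\frac{R(w_l^\sigma)+\gamma(1-\hat\gamma)V(m_l^\sigma)}{1-\gamma\hat\gamma},$$

we obtain

$$\begin{aligned}\Delta(x_l)&=\gamma v_l+[R(x_l,+)-R(x_l,-)],\\ \Delta(y_l)&=\chi(\gamma)v_l+[R(y_l,+)-R(y_l,-)]+\frac{\gamma(1-p)}{1-\gamma\hat\gamma}[R(w_l^+)-R(w_l^-)],\end{aligned}\tag{1}$$

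where

$$\chi(\gamma)=\gamma\Big(\frac{(1-p)\gamma(1-\hat\gamma)}{1-\gamma\hat\gamma}-p\Big)=\frac{\gamma(\gamma-\hat\gamma)}{(1+2\hat\gamma)(1-\gamma\hat\gamma)}.$$

For the true pair $(R_{\theta_i},\gamma_0)$, the brackets in (1) vanish and $\Sigma_{li}v_l\ge\gamma_0H_0\kappa$. Using $\gamma_0\ge1/2$ and $1-\gamma_0\hat\gamma\le2(1-\hat\gamma)$, the wrong action has gap at least $\beta\kappa/4$ at $x_l$ and at least $\beta\kappa/24$ at $y_l$. Both exceed $\epsilon$. So a policy with loss at most $\epsilon$ for $\theta_i$ takes action $\Sigma_{li}$ at both tests.

Let $(R_i,\gamma_i)\in\mathcal R\times[0,\hat\gamma]$ induce such a policy, with differences $\Delta_i$. Since $\chi(\gamma_i)\le0\le\gamma_i$, some $\mu_i\in[0,1]$ satisfies $\mu_i\gamma_i+(1-\mu_i)\chi(\gamma_i)=0$. Define

$$G_{li}=\mu_i\Delta_i(x_l)+(1-\mu_i)\Delta_i(y_l).$$

The terms in $v_l$ cancel. Each of the three brackets in (1) defines a fixed linear map from $\mathcal R$ to $\mathbb R^M$, and every column of $G$ lies in the sum of their images. Thus $\operatorname{rank}G\le3\dim\mathcal R$.

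Ties go to action $+$, so $G_{li}\ge0$ if $\Sigma_{li}=1$ and $G_{li}<0$ otherwise. Adding a small positive constant to every entry gives the strict signs $\Sigma$. Hence $c_0M\le3\dim\mathcal R+1$. ∎

### A.3 Proof of Theorem 4.4

Since $\chi(\hat\gamma)=0$, the map $R\mapsto(\Delta(y_l))_l$ is linear at $\gamma=\hat\gamma$. Let $m$ be its rank on $\mathcal R$. The sign argument in Appendix A.2 gives $m+1\ge c_0M$. Some $m$ of its coordinates are linearly independent on $\mathcal R$, so they realize all $2^m$ strict sign patterns. These patterns give distinct policies.

For the true class, put $\theta_0=0$. The policy $\pi^*_{R_\theta,\gamma_0}$ is determined by the signs, including zero, of $\langle\theta_i-\theta_j,\theta\rangle$ for $0\le i<j\le M$. An arrangement of $K$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom Kj\le(2K+1)^d$ faces. Here $K\le M^2$ and $\log M=O(d\log r)$. ∎

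### A.4 Proof of Lemma 4.5

**True Values.** Put $v=2V^*_{\theta_\xi}/H_0$, so $v(z^0)=0$ and $v(z^1)=1$. At an exit, $v=\frac12+\frac h{12q}\in[\frac14,\frac34]$. At an inner state, the Bellman equation gives

$$v(s)=\mu\max_\sigma v(s^\sigma),\qquad\mu=\frac{\gamma_0(1-\hat\gamma)}{1-\gamma_0\hat\gamma}.$$

Hence $v(b,j)=\mu^{q+1-j}\big(\frac12+\frac{h(b,j)}{12q}\big)$. We have $1-\mu\le\hat H/H_0\le r^{-2}$ and $q+1\le r$, so at all corridor states

$$\Big|v-\frac12-\frac h{12q}\Big|\le\frac1r.\tag{2}$$

**Probes.** Let $(R,\gamma)\in\mathcal R\times[0,\hat\gamma]$ induce a policy with loss at most $\epsilon$ for $\theta_\xi$, and let $V$ be its optimal value function. At the probe $(s,p)$, the worse action has true gap $\gamma_0H_0|v(s)-p|/2$. This exceeds $H_0/r>\epsilon$ when $|v(s)-p|>4/r$.

Choose grid points $p_-<v(s)<p_+$, each at a distance in $(4/r,5/r]$ from $v(s)$. The policy must go to $s$ at the first probe and take the lottery at the second. This rules out $\gamma=0$, where all actions tie under a state reward. It also gives

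$$p_-\big(V(z^1)-V(z^0)\big)\le V(s)-V(z^0)<p_+\big(V(z^1)-V(z^0)\big).$$

In particular $V(z^1)>V(z^0)$. Define

$$U=12q\Big(\frac{V-V(z^0)}{V(z^1)-V(z^0)}-\frac12\Big)=\alpha V+\alpha',\qquad\alpha>0.$$

Together with (2), the probe inequalities give $|U-h|\le12q\cdot6/r=\eta$.

**Inner States.** A stationary policy that chooses *stay* at $s$ has true value zero there. By (2), its loss is at least $\frac{H_0}2(\frac14-\frac1r)>\epsilon$. So some move is optimal for $(R,\gamma)$ at every inner state. As $\gamma>0$, comparing that move with *stay* gives $g\ge0$. The Bellman equation now reads

$$(1-\gamma)V(s)=R(s)+\gamma(1-\hat\gamma)\big(\max_\sigma V(s^\sigma)-V(s)\big).$$

Set $F_\xi=\alpha R/(1-\gamma)+\alpha'$ and $\lambda=\gamma(1-\hat\gamma)/(1-\gamma)\le1$. Then $F_\xi=U-\lambda g$ at every inner state. ∎

### A.5 Proof of Lemma 4.6

Fix $\omega$ and $\xi$. We first bound the total gain in the corridor.

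If $|b-t|\ge1$, the heights of the two successors differ by at least $2>2\eta$. The maximum defining $g$ is therefore attained by the outward move. The inner states with $b\ge t+1$ form outward paths on which $b-j$ is constant. Since $b-j\in[1-q,q]$, there are at most $2q$ such paths. Likewise, the states with $b\le t-1$ form at most $2q$ paths, indexed by $b+j\in[0,2q-1]$.

Each path ends at an exit and has constant height. Its gains telescope to a difference of two values of $U$, so they sum to at most $2\eta$. At most $2(q+1)$ inner states have $|b-t|<1$, and each has $g\le2\eta$. Because $g\ge0$, we conclude that

$$\sum_{s\text{ inner}}|g(s)|\le8q\eta+4(q+1)\eta\le16q\eta.\tag{3}$$

Direct computation gives $\square h(b,j)=-2(1-|b-t|)_+$. We now sum the errors over $0\le b\le q$ and $0\le j\le q-2$.

- If $|b-t|\ge2$ and $\sigma=\operatorname{sgn}(b-t)$, then $\square h=0$ and $\square U(b,j)=g(b-\sigma,j+1)-g(b,j)$. Each state occurs at most twice in these expressions. By (3), they contribute at most $32q\eta$ to $\sum|\square(U-h)|$.
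- At most four values of $b$ satisfy $|b-t|<2$, and there $|\square(U-h)|\le4\eta$. They contribute at most $16q\eta$.
- By (3), $\sum|\square g|\le64q\eta$.

Since $F_\xi=U-\lambda g$, it follows that $\sum|\square(F_\xi-h)|\le112q\eta$. As $2(q-1)\ge q$,

$$|\Lambda_\omega(F_\xi)-\Lambda_\omega(h)|\le112\eta\le\tfrac38.$$

Finally, $\Lambda_\omega(h)=\sum_b(1-|b-t|)_+e^{\mathrm ib}$ is the piecewise linear interpolant of $z\mapsto e^{\mathrm iz}$ at the integers, evaluated at $t$. The second derivative of $e^{\mathrm iz}$ has modulus one, so $|\Lambda_\omega(h)-e^{\mathrm it}|\le\frac18$. ∎

### A.6 Proof of Lemma 4.7

Constants in this proof may depend on $d$. Put $k=d-1$, and note that $r\le H_0/\epsilon\le2r$. By homogeneity, it suffices to achieve loss $\epsilon$ for all $\theta$ on each facet of $[-1,1]^d$, and then add the $2d$ resulting classes.

Fix a facet and subdivide it dyadically. Let $J=O(\log r)$ be the first level whose cubes have diameter at most $\epsilon/(4H_0)$, so $2^J=O(r)$. Let $Y$ be the set of their centers. The loss is $2H_0$-Lipschitz in $\theta$, so it suffices to achieve loss $\epsilon/2$ on $Y$.

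**Choosing the Policies.** For each cube $I$, fix a policy $\pi_I$ that is optimal for its center. Let $I_j(\theta)$ be the level-$j$ cube containing $\theta\in Y$. Put $\tau=\epsilon/(2J)$ and

$$W_\theta(s)=\max_{0\le j\le J}\big\{V^{\pi_{I_j(\theta)}}_\theta(s)-\tau j\big\}.$$

Let $\pi_\theta(s)=\pi_{I_j(\theta)}(s)$ for the smallest maximizing $j$. For this action $a$,

$$W_\theta(s)\le R_\theta(s)+\gamma_0P_aW_\theta(s)-(1-\gamma_0)\tau j\le R_\theta(s)+\gamma_0P_aW_\theta(s).$$

Iterating gives $V^{\pi_\theta}_\theta\ge W_\theta$. The term $j=J$ gives $W_\theta\ge V^*_\theta-\epsilon/2$.

**Counting Cubes.** Fix $s$, and write $f(\theta)=V^*_\theta(s)$, which is convex and $H_0$-Lipschitz. Call $I$ *settled* if $f(\theta)-V^{\pi_I}_\theta(s)\le\tau$ on $I\cap Y$. Every level-$J$ cube is settled. If $I_j(\theta)$ is settled, the level selected by $\pi_\theta$ at $s$ is at most $j$.

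The function $f(\theta)-V^{\pi_I}_\theta(s)$ is convex, nonnegative, and zero at the center $z$ of $I$. Its maximum on $I$ is therefore at most its sum over the vertices, which equals

$$\sum_u\big[f(z+u)+f(z-u)-2f(z)\big].$$

Here the sum runs over the pairs $z\pm u$ of opposite vertices. For fixed $u$, the level-$j$ cubes split into at most $k2^{j(k-1)}$ diagonal strings with centers $z,z+2u,\dots$. By convexity, the brackets along one string sum to at most $2H_0\|u\|_2=O(H_02^{-j})$. The number of unsettled cubes at level $j$ is thus at most

$$\min\big\{2^{jk},\,O(2^{j(k-2)}H_0/\tau)\big\}=O\big(J\,r^{\max\{1/2,\,k-1\}}\big).$$

Call a cube *live* if all its proper ancestors are unsettled. Each level has at most $T=O(Jr^{\max\{1/2,k-1\}})$ live cubes, with $T$ independent of $s$. Each $\theta\in Y$ lies in exactly one live settled cube.

**Representing an Action on One Cube.** Fix an action $a$. On a live settled cube, the indicator of $\pi_\theta(s)=a$ is a sum of at most $J+1$ products, each of at most $J$ halfspace indicators. The set $Y$ is an affine image of an integer grid of side $2^J$. Applying Cramer's rule to the separating linear program, each halfspace can be represented on $Y$ by an affine function with nonzero integer values of size $2^{O(J)}$.

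We use the following fact [9, 3]. For $Z\ge2$ and $0<\delta<1/2$, a rational function of degree $O(\log Z\log(1/\delta))$ approximates $\operatorname{sgn}z$ within $\delta$ for $1\le|z|\le Z$.

Apply it to every halfspace with $\delta=1/(10(J+1)^2)$. This yields a rational function within $1/3$ of the action indicator. Subtract $1/2$ and multiply by the square of the denominator. The result is a polynomial of degree at most $K=O(J^4)$. On the points of $Y$ in the cube, it is positive where $\pi_\theta(s)=a$ and negative elsewhere.

**Joining the Cubes.** Give the cubes distinct integer labels, and let $\nu_j(\theta)$ be the label of $I_j(\theta)$. Let $w(\theta)$ list all products $\nu_j(\theta)^i\,m(\theta)$, where $0\le j\le J$, $0\le i<T$, and $m$ is a monomial of degree at most $K$ in the $k$ coordinates of the facet. This vector does not depend on $(s,a)$ and has at most $(J+1)T(K+1)^k$ entries.

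For each level $j$, Lagrange interpolation in $\nu_j$ gives a linear function $G_j$ of $w(\theta)$ with two properties. It equals the polynomial above on each live settled cube of level $j$, and it vanishes on each live unsettled cube of that level. For any $\theta\in Y$, the first nonzero $G_j(\theta)$ therefore has the desired sign. Since $Y$ is finite, so does $\sum_j\zeta^jG_j(\theta)$ for a sufficiently small $\zeta>0$.

Write this sum as $\langle\psi(s,a),w(\theta)\rangle$, and let $\mathcal R$ be the span of the coordinates of $\psi$. The reward with weights $w(\theta)$ is positive exactly at the actions of $\pi_\theta$, so it induces $\pi_\theta$ at $\gamma=0$. The dimension of $\mathcal R$ is within the stated bound. ∎
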